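# Optimal rates for entrywise transformation followed by the SVD in exponential-family embedding models

Claude

*Autonomous unpublished manuscript*

## Abstract

Single-cell data are often embedded by transforming every entry of the expression matrix and then computing a singular value decomposition (SVD). The eSVD of Lin, Lei and Roeder fits an exponential-family likelihood instead. We determine how much of its advantage a better transformation could recover. We consider $n$ cells and $p$ genes, a fixed latent dimension, bounded and non-degenerate latent vectors, and natural parameters in a known compact interval, with $n/p$ at least a large constant.

The five families used with the eSVD give five different answers. The best worst-case squared error has order $1/p$ for Gaussian data, $\sqrt{\log p}/p$ for curved Gaussian data, and $(\log p)/p$ for exponential data. It is $p^{-\gamma+o(1)}$ for negative binomial data, where $\gamma<1$ is an explicit harmonic measure. It is $p^{-(\beta+o(1))/\log\log p}$ for Poisson data, with $\beta$ explicit. The $o(1)$ terms vanish as $p$ and $n/p$ grow. One transformation and one SVD attain each rate. The lower bounds hold in a fixed model with finitely many gene types, even if every gene has its own transformation and an oracle chooses the linear projection. The constrained maximum likelihood estimator attains $1/p$ in all five cases.

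Keywords: *data transformation, gene expression, harmonic measure, lower bounds, random dot product model*

## 1 Introduction

A standard way to embed cells is to apply a function such as $\log(1+a)$ to each entry of the expression matrix and keep the leading singular vectors. Lin et al. (2021) showed that this recipe fits a dataset of oligodendrocytes poorly. They proposed the eSVD, which models the natural parameters of an exponential family as a low-rank matrix and estimates it by alternating minimization. For the curved Gaussian family and $n\asymp p$, they proved a squared error of order $\sqrt{\log n/n}$, assuming an accurate starting point and fresh data at each iteration. Their initialization itself begins with an entrywise transformation and an SVD.

Their comparison leaves open whether the fault lies with the logarithm or with the whole recipe. In this article, we optimize over all transformations. For curved Gaussian data, a suitable transformation followed by a single SVD has error $\sqrt{\log n}/n$. This improves the published guarantee for the eSVD by a factor of $\sqrt n$, and the remaining logarithm is necessary. For Poisson data, no transformation achieves any polynomial rate in the worst case. These statements concern a fixed latent dimension and bounded parameters, and the lower bounds require sufficiently many cells per gene.

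We isolate the difficulty in Section 2, and describe the model and earlier work in Section 3. We construct the transformations in Section 4, state matching lower and upper bounds in Section 5, and discuss their scope in Section 6. All proofs are in the appendix.

## 2 Preliminary analysis

Suppose that all $p$ genes in a cell share one natural parameter $\theta$. The obvious linear summary of the transformed entries is the average $p^{-1}\sum_j f(A_j)$. As an estimate of $\theta$, its mean squared error is

$$\mathrm{MSE}_p(f,\theta)=(\mathbb E_\theta f-\theta)^2+\frac1p\operatorname{Var}_\theta f. \tag{2.1}$$

For Poisson data with mean $\lambda=e^\theta$, the function $\mathbb E_\theta f$ is a power series in $\lambda$ about the origin, so it cannot equal $\log\lambda$ on an interval. Every fixed transformation therefore has a bias that more genes do not remove. We can reduce the bias by letting $f$ depend on $p$, at the cost of a larger variance. We will show that this trade-off governs the full embedding problem, and then solve it for each family.

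## 3 Statistical model and background

### 3.1 Statistical model and class of embeddings

We use the random dot product model of Lin et al. (2021),

$$A_{ij}\sim F(\theta_{ij}=X_i^\top Y_j),\qquad X_1,\dots,X_n\overset{i.i.d.}{\sim}G,\qquad Y_1,\dots,Y_p\overset{i.i.d.}{\sim}H. \tag{3.1}$$

The latent vectors lie in $\mathbb R^k$ and are jointly independent. The entries of $A$ are conditionally independent given them. The matrices $X$ and $Y$ have these vectors as rows, and $\Theta=XY^\top$. The family $F$ is one of the five in Table 1, which are those of Appendix B.3 of Lin et al. (2021). The dimension $k$ and the nuisance parameters $\sigma,\tau,r>0$ are fixed and known.

**Assumption 3.1** (Compact parameter range). *There is a known interval $\mathcal R=[\theta_0,\theta_1]$ in the domain of $F$, with $\theta_0<\theta_1$, such that $X_i^\top Y_j\in\mathcal R$ almost surely.*

**Assumption 3.2** (Latent vectors). *For a constant $K$, both $\|X_i\|_2$ and $\|Y_j\|_2$ are at most $K$ almost surely, and the eigenvalues of $\mathbb E[X_iX_i^\top]$ and $\mathbb E[Y_jY_j^\top]$ are at least $1/K$.*

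We allow a generous class of competitors to the eSVD. For each gene $j$, choose measurable functions $f_{j1},\dots,f_{jm}$. They may depend on $n$, $p$, $F$, $G$, $H$ and the realized $Y$, but not on $X$ or $A$. Let $B$ be the $n\times(1+mp)$ matrix whose $i$th row consists of $1$ and all the values $f_{j\ell}(A_{ij})$. We call $B$ a *feature matrix with $m$ features per gene*, and define

$$\mathcal E(B)=\min_W\frac1n\|BW-X\|_F^2. \tag{3.2}$$

The minimizing $W$ may depend on the data and on the true $X$. Hence $\mathcal E(B)$ is a lower bound on the error of the SVD or of principal component analysis of the transformed data. This remains so with any number of components, any centering and rescaling of the genes, and the best linear alignment to $X$.

### 3.2 Relation to other work on transformations

Warton (2018) showed that transformations cannot stabilize the variance of small counts. Townes et al. (2019) documented distortions caused by the logarithm in single-cell data, while Ahlmann-Eltze and Huber (2023) found it competitive in benchmarks.

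The closest theory concerns entrywise transformations of spiked random matrices (Lesieur et al., 2015; Perry et al., 2018; Montanari et al., 2018; Feldman, 2023). There, the signal in each entry tends to zero. The model is then locally linear, and the score function is the right transformation. In model (3.1), the natural parameters vary over a fixed interval, and the bias in (2.1) cannot be ignored. We know of no earlier determination of the optimal rate over transformations in this regime.

For likelihood methods, the rate $1/\min\{n,p\}$ is known (Chen et al., 2020; Chen and Li, 2022). Zhang et al. (2020) invert the link between two SVDs, which is a procedure outside our class.

### 3.3 Estimation of linear functionals

Minimizing (2.1) is a problem of affine estimation, as studied by Donoho and Liu (1991) and Polyanskiy and Wu (2019). We borrow several ideas from this area. Polynomial approximation is a standard way to reduce bias for Poisson data (Wu and Yang, 2016). Complex analysis was used to evaluate such trade-offs by Polyanskiy et al. (2017), and harmonic measure governs the stability of analytic continuation (Trefethen, 2020). The sinc kernel and the rate $\sqrt{\log p}/p$ also occur in density estimation for Gaussian location mixtures (Kim, 2014).

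Our contributions are the exact trade-offs for the families in Table 1 and a reduction showing that they control (3.2). The reduction assumes no moments of the transformations.

## 4 Method: rate-optimal transformations

### 4.1 The rates

For the two count families, write $J=[q_0,q_1]=[e^{\theta_0},e^{\theta_1}]$. For the Poisson family, set

$$\rho=\frac{\sqrt{q_1}+\sqrt{q_0}}{\sqrt{q_1}-\sqrt{q_0}},\qquad \beta=2\log\rho.$$

For the negative binomial family, $q_1<1$, so $J$ lies inside the disc of radius $R=\sqrt{q_1}$. Let $h$ be continuous on the closed disc, harmonic in the open disc away from $J$, equal to $0$ on $J$, and equal to $1$ on the circle. Set

$$\gamma=h(0)\in(0,1).$$

This is the probability that planar Brownian motion started at the origin reaches the circle before $J$. The map $w=(R+z)/(R-z)$, followed by the Schwarz–Christoffel map of a quadrant onto a rectangle, gives

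$$\gamma=\frac{\mathcal J(1)}{\mathcal J(w_0)},\qquad \mathcal J(w)=\int_0^w\frac{dt}{\sqrt{(w_0^2-t^2)(w_1^2-t^2)}},\qquad w_i=\frac{R+q_i}{R-q_i}. \tag{4.1}$$

For example, if the means range from $r$ to $9r$, then $\gamma\approx0.20$.

| Family | Distribution given $\theta$ | Rate $\omega_\epsilon(p)$ |
|---|---|---|
| Gaussian | $N(\theta,\sigma^2)$ | $1/p$ |
| Curved Gaussian | $N(1/\theta,\,1/(\tau\theta)^2)$, $\theta>0$ | $\sqrt{\log p}/p$ |
| Exponential | rate $-\theta$, $\theta<0$ | $(\log p)/p$ |
| Negative binomial | mass $\binom{a+r-1}{a}(1-e^\theta)^re^{a\theta}$, $\theta<0$ | $p^{-(\gamma+\epsilon)}$ |
| Poisson | mean $e^\theta$ | $p^{-(\beta+\epsilon)/\log\log p}$ |

Table 1: The five families and their rates. The number $\epsilon$ may have either sign and affects only the last two rows.

### 4.2 The transformations

Fix $\epsilon>0$, with $\epsilon<\gamma$ in the negative binomial case and $\epsilon<\beta$ in the Poisson case.

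- **Gaussian:** $f(a)=a$.

- **Curved Gaussian:** With $c_\tau=\tau e^{-\tau^2/2}/\sqrt{2\pi}$ and $\Omega=\tau\theta_1\sqrt{\log p}$,
$$f(a)=\frac{\sin(\Omega a)}{c_\tau\pi a}.$$
The density of $A_{ij}$ at zero is $c_\tau\theta_{ij}$, and this kernel estimates that value.

- **Exponential:** $f(a)=-2e^{-a}\sum_{d<D}L_d(2a)$. Here $L_d$ is the Laguerre polynomial, $D=\lceil\log p/\log(1/\varrho)\rceil$, and $\varrho=\max_{\theta\in\mathcal R}|(\theta+1)/(\theta-1)|<1$.

- **Negative binomial:** $f(a)=c_a/\binom{a+r-1}{a}$, where
$$\sum_{a\ge0}c_az^a=(1-z)^{-r}\Big(\theta_0+\int_{q_0}^z\frac{1-\Phi(w)}{w}\,dw\Big). \tag{4.2}$$
The function $\Phi$ is a finite Blaschke product with zeros in $J$, rescaled so that $\Phi(0)=1$. Appendix A.3 specifies the zeros.

- **Poisson:** Let $D=\lfloor(1-\frac{\epsilon}{2\beta})\log p/\log\log p\rfloor$, and let $\sum_{a\le D}c_a\lambda^a$ be the best uniform approximation of degree $D$ to $e^\lambda\log\lambda$ on $J$. Set $f(a)=a!\,c_a$ for $a\le D$, and $f(a)=0$ otherwise.

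We apply $f$ to each entry of $A$ and replace by zero any value whose magnitude exceeds $p\sqrt{\omega_{-\epsilon}(p)}$. Our estimate $\widehat\Theta=\widehat U\widehat D\widehat V^\top$ is the rank-$k$ truncated SVD of the resulting matrix.

## 5 Statistical theory

Constants may depend on $F$, $\mathcal R$, $k$, $K$ and $\epsilon$, but never on $n$, $p$, $m$ or the features. The lower bound uses a single pair of latent distributions.

**Example 5.1** (Gene modules). *Let $G$ be uniform on $\mathcal R^k$, and let $H$ put distinct positive probabilities $\pi_1,\dots,\pi_k$ on the standard basis vectors.*

Each gene then measures one coordinate of the cell. Assumptions 3.1 and 3.2 hold for large enough $K$. The product of the two second moment matrices is similar to a diagonal matrix with distinct entries plus a multiple of $\sqrt\pi\sqrt\pi^\top$, so its eigenvalues are simple. After the fixed linear normalization in Proposition 5.1 of Lin et al. (2021), the example therefore also satisfies their Assumptions 5.1 and 5.2. That normalization changes (3.2) by at most a constant factor.

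**Proposition 5.2** (Lower bound). *Consider Example 5.1 with any family in Table 1. For every $\epsilon>0$ there are $c,C>0$ such that, if $p\ge C$ and $n\ge Cmp$, every feature matrix with $m$ features per gene satisfies*

$$\mathbb P\big(\mathcal E(B)\ge c\,\omega_\epsilon(p)\big)\ge1-e^{-cn}.$$

For Poisson data, the failure of polynomial rates extends to every model with finitely many gene types and a cell density.

**Proposition 5.3** (Poisson data). *Let $F$ be Poisson and suppose Assumptions 3.1 and 3.2 hold. If $G$ has a Lebesgue density and $H$ has finite support, there are $c,C>0$, depending also on $G$ and $H$, such that for $p\ge C$ and $n\ge Cmp$, every feature matrix with $m$ features per gene satisfies*

$$\mathbb P\big(\mathcal E(B)\ge p^{-C/\log\log p}\big)\ge1-e^{-cn}.$$

The next result shows that Proposition 5.2 is sharp.

**Proposition 5.4** (Upper bound). *Let $F$ be a family in Table 1 and let $n\ge p\to\infty$. Uniformly over all $G,H$ satisfying Assumptions 3.1 and 3.2, the estimator of Subsection 4.2 satisfies*

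$$\frac1{np}\|\widehat\Theta-\Theta\|_F^2+\min_W\frac1n\|\widehat UW-X\|_F^2=O_P\big(\omega_{-\epsilon}(p)\big).$$

For comparison, we record the likelihood benchmark. The argument is standard, and we include it to cover all five families at once.

**Proposition 5.5** (Likelihood benchmark). *In the setting of Proposition 5.4, let $\widetilde\Theta$ be a global minimizer of the negative log-likelihood over matrices of rank at most $k$ with entries in $\mathcal R$. Then the same two errors, computed from $\widetilde\Theta$ and its left singular vectors, are $O_P(1/p)$.*

Among the five families, the Gaussian is thus the only one for which a transformation can match the likelihood in the worst case.

**Transformations chosen from the data.** For count data, the lower bounds also cover transformations selected after seeing $A$, and even $X$. Both count families have exponential tails, uniformly on $\mathcal R$. With probability at least $1-1/n$, all entries are therefore below $m=\lceil C\log n\rceil$. Take the features of each gene to be the indicators of $0,\dots,m-1$. On this event, every entrywise transformation of a column of $A$ lies in the column space of $B$. Hence, when $n\ge C'p\log p$, Propositions 5.2 and 5.3 hold simultaneously for all gene-specific transformations, with probability tending to one.

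**Application to the curved Gaussian model.** Suppose $n\ge p$ and $n=O(p)$. In addition to Assumptions 3.1 and 3.2, impose the identifiability and eigengap conditions in Assumption 5.2 of Lin et al. (2021). Their Proposition 5.2, for fixed $k$, converts a Frobenius error $e$ for $\Theta$ into a mean squared error $O_P(1/p+\max\{e,e^2\}/(np))$ for the embedding $\widehat X=(n/p)^{1/4}\widehat U\widehat D^{1/2}$, up to column signs. Proposition 5.4 then gives

$$\frac1n\|\widehat X-X\|_F^2=O_P\Big(\frac{\sqrt{\log n}}{n}\Big),$$

compared with $O_P(\sqrt{\log n/n})$ in their Corollary E.5. No starting point, iteration or resampling is needed. When $n/p$ is a large enough constant, Proposition 5.2 shows that no transformation does better.

## 6 Discussion

The cost of keeping an embedding linear in the transformed data ranges from a constant factor to the loss of every polynomial rate. This supports the use of likelihood methods such as the eSVD for count data. The results are asymptotic, however. Our transformations depend on the exact form of $F$ and can have large constants, so we do not propose them for routine preprocessing.

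Our class excludes nonlinear maps applied after the projection. It also excludes transformations that use other entries of the same cell, such as its library size, so any such normalization must precede model (3.1). Some lower bound on $n/p$ is needed, since $\mathcal E(B)=0$ whenever $B$ has full row rank.

Some condition on $H$ is likewise needed in Proposition 5.3. Suppose $H$ has a density $h_H$ bounded below near the origin, and let $b_s$ be a smooth probability density rescaled to the ball of radius $s$. An oracle who knows $Y$ can use $-p^{-1}\sum_jA_{ij}\nabla b_s(Y_j)/h_H(Y_j)$. Integration by parts shows that its bias is $O(s)$, and its variance is $O(s^{-k-2}/p)$, which yields a polynomial rate. We have not determined the best rate of the rank-$k$ SVD itself for a given continuous $H$.

## A Proofs

We write $|T|$ for Lebesgue measure, $\|u\|_J$ for the supremum of $|u|$ on $J$, and $\|\cdot\|_{\rm op}$ for the spectral norm. The constants $c,C$ may change from line to line. The classical results we use are stated in Appendix B.

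In each family, the density is positive on a common support and continuous in $\theta$. Normalizing its minimum over $\mathcal R$ gives a probability measure $\nu$ and a constant $\kappa>0$ with

$$F(\theta)\ge\kappa\nu\qquad\text{for all }\theta\in\mathcal R. \tag{A.1}$$

We fix $\delta_0=\min\{\kappa/3,\,1/300\}$.

### A.1 Proof for Proposition 5.2

We first show that an additive statistic which is accurate with high probability can be replaced by one with small bias and variance. We then bound (2.1) from below, even when a small set of parameters is ignored. A uniform law of large numbers finally handles the oracle's choice of $W$.

**Lemma A.1.** *For each $x$ in a set $T$, let $A_1,\dots,A_p$ be independent under $\mathbb P_x$, with $A_j\sim F(\theta_j(x))$ and $\theta_j(x)\in\mathcal R$. Suppose that $S=b+\sum_jg_j(A_j)$ and a real function $\chi$ satisfy $\mathbb P_x(|S-\chi(x)|>t)\le\delta_0$ on $T$, for some $t>0$. Then there are a constant $\tilde b$ and bounded functions $\tilde g_j$, not depending on $x$, such that for all $x\in T$,*

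$$\Big|\tilde b+\sum_j\mathbb E_x\tilde g_j(A_j)-\chi(x)\Big|\le9t,\qquad\sum_j\operatorname{Var}_x\tilde g_j(A_j)\le32t^2.$$

*Proof.* We use the classical truncation argument for sums of independent variables. Condition (A.1) lets us truncate in the same way for every $x$.

**Step 1:** (Common centering). Fix $x\in T$. Conditioning on the other summands shows that $g_j(A_j)$ lies in some closed interval of length $2t$ with probability at least $1-\delta_0$. By (A.1), $g_j$ lies in that interval with $\nu$-probability at least $2/3$. The interval therefore contains every $\nu$-median of $g_j$. Subtract one such median from each $g_j$ and absorb it into the constant, now called $\tilde b$. Then $Z_j=g_j(A_j)$ satisfies $\mathbb P_x(|Z_j|\le2t)\ge1/2$ for all $x\in T$.

**Step 2:** (Truncation). Let $(Z_j')$ be an independent copy of $(Z_j)$. Lévy's inequality for symmetric summands gives

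$$\mathbb P_x\Big(\max_j|Z_j-Z_j'|>2t\Big)\le2\,\mathbb P_x\Big(\Big|\sum_j(Z_j-Z_j')\Big|>2t\Big)\le4\delta_0.$$

At the first index with $|Z_j|>4t$, if there is one, we have $|Z_j'|\le2t$ with conditional probability at least $1/2$. Hence $\mathbb P_x(\max_j|Z_j|>4t)\le8\delta_0$. Set $\tilde g_j=g_j\mathbf 1\{|g_j|\le4t\}$ and $\tilde S=\tilde b+\sum_j\tilde g_j(A_j)$. Then

$$\mathbb P_x(|\tilde S-\chi(x)|>t)\le9\delta_0.$$

**Step 3:** (Moments). Let $v=\operatorname{Var}_x\tilde S$, and let $\Delta$ be the difference of two independent copies of $\tilde S$. Then $\mathbb E\Delta^2=2v$ and $\mathbb E\Delta^4\le12v^2+128t^2v$. If $v>32t^2$, then $\mathbb E\Delta^4\le16v^2$, and the Paley–Zygmund inequality gives $\mathbb P(\Delta^2>v)\ge1/16$. This contradicts $\mathbb P(|\Delta|>2t)\le18\delta_0<1/16$. So $v\le32t^2$.

By Chebyshev's inequality, $|\tilde S-\mathbb E_x\tilde S|\le8t$ with probability at least $1/2$. This event meets $\{|\tilde S-\chi(x)|\le t\}$, which bounds the bias by $9t$. $\square$

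The next lemma produces the logarithmic factors.

**Lemma A.2.** *Fix $\alpha\in(0,1]$ and $C_0\ge1$. Let $s_0>0$ and $\Lambda\ge1$, and let $\psi$ be holomorphic on $\{\Re s>s_0\}$ with*

$$|\psi(s)|\le(\Lambda/\Re s)^\alpha\exp(C_0|s|/\Re s).$$

*If $|1-\psi|\le\eta<1$ on a subset of $[s_0+1/C_0,\ s_0+C_0]$ of measure at least $1/C_0$, then $\log(1/\eta)\le C\Lambda$, where $C$ depends only on $\alpha$ and $C_0$.*

*Proof.* **Step 1:** (Change of variable). Let $L=M\Lambda$, with $M\ge2C_0$ to be chosen. For $\Re\zeta>0$, put

$$z=\zeta+\sqrt\zeta,\qquad s(\zeta)=s_0+L/z,\qquad t=1+\sqrt{|\zeta|}.$$

We have $\Re z\ge\sqrt{|\zeta|/2}$ and $|z|\le t\sqrt{|\zeta|}$. It follows that $|s|/\Re s\le|z|/\Re z\le\sqrt2\,t$ and $\Re s\ge L/(\sqrt2\,t^3)$. Thus $|\psi(s(\zeta))|\le M^{-\alpha}e^{C_1t}$, with $C_1$ depending only on $C_0$. Choose $M$ so that this bound is at most $1/2$ at $\zeta=1$. The function

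$$\Psi(\zeta)=\tfrac12\big(1-\psi(s(\zeta))\big)\exp\big(-C_1(1+\sqrt{2\zeta})\big)$$

is bounded by $1$ on the right half-plane, and $|\Psi(1)|\ge c$.

For real $\zeta\ge1$, we have $\zeta\le z\le2\zeta$ and $1\le dz/d\zeta\le3/2$. So $|\Psi|\le\eta$ on a subset of $[L/(2C_0),C_0L]$ of measure at least $cL$.

**Step 2:** (Propagation to $\zeta=1$). Let $w=(1+i)L$ and $\mathcal D=\{|\zeta-w|\le L/2\}$. The subset above lies on the boundary of the first quadrant. By scaling, its harmonic measure in that quadrant is at least $c$ from every point of $\mathcal D$. Lemma B.2 gives $\log|\Psi|\le-c\log(1/\eta)$ on $\mathcal D$.

The function $\Gamma(\zeta)=\log|(\zeta+\bar w)/(\zeta-w)|$ is harmonic in the right half-plane outside $\mathcal D$. It vanishes on the imaginary axis and at infinity, and is at most $\log5$ on $\partial\mathcal D$. The maximum principle yields $\log|\Psi(1)|\le-c\,\Gamma(1)\log(1/\eta)$. Since

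$$\Gamma(1)=\frac12\log\frac{(L+1)^2+L^2}{(L-1)^2+L^2}\ge\frac cL,$$

we conclude that $\log(1/\eta)\le CL$. $\square$

**Lemma A.3.** *For each family and each $\epsilon>0$, there are $\delta\in(0,1/2]$ and $c>0$ with the following property for all large $p$. If $T\subset\mathcal R$ is measurable, $|T|\ge(1-\delta)|\mathcal R|$, and $\mathrm{MSE}_p(f,\theta)\le\eta^2$ on $T$, then $\eta^2\ge c\,\omega_\epsilon(p)$.*

*Proof.* We may assume $\eta\le1$.

**Step 1:** (All families). By (A.1), $|\mathbb E_\theta f-\int f\,d\nu|\le\eta\sqrt{p/\kappa}$ on $T$. Comparing two points of $T$ at distance at least $|\mathcal R|/4$ gives $|\mathcal R|/4\le2\eta+2\eta\sqrt{p/\kappa}$. Hence

$$\eta^2\ge c/p,\qquad\text{and therefore}\qquad\mathbb E_\theta f^2\le Cp\eta^2\quad\text{on }T. \tag{A.2}$$

This settles the Gaussian case.

**Step 2:** (Exponential). We may assume $\eta\le p^{-1/4}$, since otherwise the claim is immediate. Choose $\lambda_*\in-T$ such that at least half the measure of $-T$ lies above it. Put $\psi(s)=-\int_0^\infty f(a)e^{-sa}da$, so that $\psi(-\theta)=\mathbb E_\theta f/\theta$. Then $|1-\psi|\le C\eta$ on $-T$. By the Cauchy–Schwarz inequality and (A.2), $\psi$ is holomorphic for $\Re s>s_0=3\lambda_*/4$, with

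$$|\psi(s)|^2\le\frac{Cp\eta^2}{2\Re s-\lambda_*}\le\frac{Cp\eta^2}{\Re s}.$$

Lemma A.2, with $\alpha=1/2$ and $\Lambda=Cp\eta^2$, gives $\log p\le Cp\eta^2$.

**Step 3:** (Curved Gaussian). Again assume $\eta\le p^{-1/4}$. Choose $\theta_*\in T$ such that at least half the measure of $T$ lies above it. The density is $c_\tau\theta\exp(\tau^2\theta a-\tau^2\theta^2a^2/2)$. Define

$$\psi(s)=c_\tau\int f(a)\exp\big(\tau^2\sqrt s\,a-\tau^2sa^2/2\big)\,da,$$

so that $\psi(\theta^2)=\mathbb E_\theta f/\theta$. For $\Re s>s_0=3\theta_*^2/4$, we have $\Re s-\theta_*^2/2\ge\Re s/3$. The Cauchy–Schwarz inequality and (A.2) show that $\psi$ is holomorphic there, with

$$\begin{aligned}|\psi(s)|^2&\le Cp\eta^2\int\exp\Big(\tau^2(2\Re\sqrt s-\theta_*)a-\tau^2(\Re s-\theta_*^2/2)a^2\Big)da\\&\le\frac{Cp\eta^2}{\sqrt{\Re s}}\exp\Big(\frac{C|s|}{\Re s}\Big).\end{aligned}$$

Lemma A.2, with $\alpha=1/4$ and $\Lambda=C(p\eta^2)^2$, gives $\sqrt{\log p}\le Cp\eta^2$.

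**Step 4:** (Negative binomial). Fix $q_1<R'<R''<R$, and let $\gamma'$ be defined like $\gamma$ for the disc of radius $R'$. By (4.1), we can choose $R'$ so that $\gamma'\le\gamma+\epsilon/2$. For small $\delta$, there is $\theta_*\in T$ with $q_*=e^{\theta_*}\ge(R'')^2$. Let

$$\phi(z)=(1-z)^r\sum_af(a)\binom{a+r-1}{a}z^a,$$

so that $\phi(e^\theta)=\mathbb E_\theta f$. By the Cauchy–Schwarz inequality and (A.2), the series is bounded by $C\sqrt p\,\eta\,(1-|z|^2/q_*)^{-r/2}$. Thus $|\phi|+|\phi'|\le C\sqrt p\,\eta$ on $|z|\le R'$.

The function $u=\phi-\log$ is holomorphic and bounded by $C\sqrt p\,\eta$ on a fixed neighborhood of $J$. By Lemma B.1(a), some polynomial $Q$ of degree $D\le C\log p$ satisfies $\|u-Q\|_J+\|u'-Q'\|_J\le\eta$. These constants do not depend on $\delta$. We have $|Q|\le2\eta$ on the set $e^T$, which omits at most a fraction $C\delta$ of $J$. For small $\delta$ and large $p$, Lemma B.1(b) gives

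$$\|u'\|_J\le CD^2e^{C\sqrt\delta D}\eta\le p^{\epsilon/4}\eta.$$

Now consider $\Phi(z)=1-z\phi'(z)$. It is holomorphic on the whole disc, equals $-zu'(z)$ on $J$, and satisfies $\Phi(0)=1$ whatever $f$ is. Lemma B.2 yields

$$1\le(p^{\epsilon/4}\eta)^{1-\gamma'}(C\sqrt p\,\eta)^{\gamma'}\le C\eta\,p^{\gamma'/2+\epsilon/4}.$$

Therefore $\eta^2\ge cp^{-\gamma-\epsilon}$.

**Step 5:** (Poisson). Let $\phi(z)=e^{-z}\sum_af(a)z^a/a!$. If $\mathbb E_\theta f^2\le Cp$ for one $\theta\in\mathcal R$, the Cauchy–Schwarz inequality shows that $\phi$ is entire, with $|\phi(z)|\le C\sqrt p\,e^{C|z|^2}$. For large $D$, Cauchy's estimates on $|z|=\sqrt D$ show that its Taylor polynomial $P$ of degree $D$ satisfies

$$\|\phi-P\|_J\le\sqrt p\,C^DD^{-D/2}. \tag{A.3}$$

Fix $\xi\in(0,1)$ and take $D=\lceil(1+\xi)\log p/\log\log p\rceil$. The right side of (A.3) is then $p^{-\xi/2+o(1)}$, which is at most $\rho^{-2D}$ for large $p$.

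The ellipse $E_\rho$ of Lemma B.1 passes through the origin. Part (a) of that lemma therefore gives a polynomial $Q$ of degree $3D$ with

$$\|Q-\log\|_J+\|Q'-1/z\|_J\le C\rho^{-2D}.$$

On $e^T$, we have $|P-Q|\le\eta+C\rho^{-2D}$. Part (b), applied to $P-Q$, gives

$$\|1-zP'(z)\|_J\le CD^2e^{C\sqrt\delta D}(\eta+\rho^{-2D})\le\rho^{\xi D}(\eta+\rho^{-2D})$$

for small $\delta$ and large $p$. The polynomial $1-zP'(z)$ has degree at most $D$ and equals $1$ at the origin. By part (c), its norm on $J$ is at least $\rho^{-D}$. Hence $\eta\ge\frac12\rho^{-(1+\xi)D}$. Choosing $\xi$ with $\beta(1+\xi)^2\le\beta+\epsilon$ completes the proof. $\square$

*Proof of Proposition 5.2.* Condition on $Y$, so that the pairs $(X_i,B_i)$ are i.i.d., where $B_i$ is the $i$th row of $B$. Take $\delta$ and $c$ from Lemma A.3 and set $t^2=c\,\omega_\epsilon(p)/114$.

**Step 1:** (A fixed projection). We claim that every deterministic vector $w$ satisfies

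$$\mathbb P(|B_i^\top w-X_{i1}|>t)\ge\delta\delta_0. \tag{A.4}$$

Suppose not. The contribution of genes outside the first module is independent of $X_{i1}$ and of the entries in the first module. We can therefore replace it by a constant while keeping the probability below $\delta\delta_0$. After padding with zero functions, we obtain a statistic $S=b+\sum_{j\le p}g_j(A_j)$ of $p$ independent draws from $F(\theta)$, where $\theta=X_{i1}$ is uniform on $\mathcal R$. By Markov's inequality, the set

$$T=\{\theta:\mathbb P_\theta(|S-\theta|>t)\le\delta_0\}$$

has measure at least $(1-\delta)|\mathcal R|$.

Apply Lemma A.1 and put $f=\tilde b+\sum_j\tilde g_j$, a function of a single observation. Since $\operatorname{Var}_\theta f\le p\sum_j\operatorname{Var}_\theta\tilde g_j$, we get $\mathrm{MSE}_p(f,\theta)\le81t^2+32t^2=113t^2$ on $T$. This contradicts Lemma A.3.

**Step 2:** (All projections). Each event in (A.4) is a union of two half-spaces in $\mathbb R^{mp+2}$, so these events form a class of VC dimension at most $Cmp$. Suppose $n\ge Cmp$ for a large constant $C$. By Lemma B.4, with probability at least $1-e^{-cn}$, every $w$ has $|B_i^\top w-X_{i1}|>t$ for at least $\delta\delta_0n/2$ cells. On this event, $\mathcal E(B)\ge\delta\delta_0t^2/2$. $\square$

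### A.2 Proof for Proposition 5.3

Let $y_1,\dots,y_L$ be the atoms of $H$, condition on $Y$, and set $D=\lceil2\log p/\log\log p\rceil$. Suppose that $\mathbb P(|B_i^\top w-X_{i1}|>t)<\delta_0/2$ for some deterministic $w$ and some $t\le1$. We show that $t\ge C^{-D}$. Step 2 of the preceding proof, applied at the threshold $C^{-D}/2$, then gives the proposition.

**Step 1:** (Reduction to an exponential sum). By Markov's inequality, Lemma A.1 applies with $\chi(x)=x_1$ on a set $T$ in the support of $G$ with $G(T)\ge1/2$. Since $G$ has a density, $|T|\ge c$.

Let $f_\ell=\sum_{j:Y_j=y_\ell}\tilde g_j$, centered to have mean zero under $F(x_*^\top y_\ell)$ for one fixed $x_*\in T$. Its second moment there is at most $32p$. By (A.3), there are polynomials $P_\ell$ of degree at most $D$ and a constant $b$ with

$$\Big|b+\sum_\ell P_\ell(e^{x^\top y_\ell})-x_1\Big|\le9t+p^{-1/3}\qquad\text{on }T.$$

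Fix a unit vector $v$ with $v_1\ne0$ and $v^\top y_\ell\ne0$ for every nonzero atom. By Fubini's theorem, some line $x_0+sv$ with $x_0\perp v$ meets $T$ in a set of $s\in[-K,K]$ of measure at least $c$. Along this line, the expression inside the absolute value is

$$u(s)=b'-v_1s+\sum_{\ell:\,y_\ell\neq0}\ \sum_{d=1}^Dc_{\ell d}\,e^{\mu_{\ell d}s},\qquad\mu_{\ell d}=d\,v^\top y_\ell.$$

The function $s$ is the uniform limit on $[-K,K]$ of $(e^{\xi s}-1)/\xi$ as $\xi\to0$. Lemma B.3 therefore applies and gives $\|u\|_{[-K,K]}\le C^D(t+p^{-1/3})$.

**Step 2:** (Removing the exponentials). Let $\Delta=K/(LD+1)$, and let $\mathsf S$ denote the shift $(\mathsf Su)(s)=u(s+\Delta)$. Consider the operator

$$(\mathsf S-1)\prod_{\ell,d}\frac{\mathsf S-e^{\mu_{\ell d}\Delta}}{1-e^{\mu_{\ell d}\Delta}}.$$

Each factor in the product annihilates one exponential and fixes constants, so the operator maps $u$ to the constant $-v_1\Delta$. Evaluating it at $s=0$ uses only values of $u$ in $[0,K]$. The absolute values of the coefficients of the factor indexed by $(\ell,d)$ sum to $\coth(|\mu_{\ell d}|\Delta/2)\le CD/d$. Since $D^D/D!\le e^D$, we obtain

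$$|v_1|\Delta\le C^D\|u\|_{[-K,K]}\le C^D(t+p^{-1/3}).$$

As $C^D=p^{o(1)}$, this forces $t\ge C^{-D}$. $\square$

### A.3 Proof for Proposition 5.4

Write $\omega=\omega_{-\epsilon}(p)$. For large $p$, we have $\omega\ge1/p$, and $\omega\log p\to0$.

**Lemma A.4.** *Before truncation, each transformation in Subsection 4.2 satisfies $\sup_{\theta\in\mathcal R}\mathrm{MSE}_p(f,\theta)\le C\omega$.*

*Proof.* The Gaussian case is immediate.

**Step 1:** (Curved Gaussian). We have $\mathbb E_\theta f=(2\pi c_\tau)^{-1}\int_{-\Omega}^\Omega\mathbb E_\theta e^{itA}\,dt$. By Fourier inversion, the same expression with the integral over $\mathbb R$ equals $\theta$. Since $|\mathbb E_\theta e^{itA}|\le e^{-t^2/(2\tau^2\theta_1^2)}$, the bias is at most $Cp^{-1/2}$. The density is uniformly bounded, so $\mathbb E_\theta f^2\le C\int f^2\le C\Omega$.

**Step 2:** (Exponential). The Laplace transform of $e^{-a}L_d(2a)$ at $\lambda$ is $(\lambda-1)^d/(\lambda+1)^{d+1}$. Summing the geometric series at $\lambda=-\theta$ gives

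$$\mathbb E_\theta f=\theta\Big[1-\Big(\frac{\theta+1}{\theta-1}\Big)^D\Big].$$

The bias is thus at most $C/p$. Orthogonality of the Laguerre polynomials gives $\int_0^\infty f^2=2D$, so $\mathbb E_\theta f^2\le C\log p$.

**Step 3:** (Negative binomial). The function $1-h$ is continuous and superharmonic on the disc of radius $R$, harmonic away from $J$, and zero on the circle. By the Riesz representation theorem (Ransford, 1995), there is a finite nonzero measure $\mu$ on $J$ such that

$$1-h(z)=\int\Gamma(z,w)\,d\mu(w),\qquad\Gamma(z,w)=\log\Big|\frac{R^2-wz}{R(z-w)}\Big|.$$

Let $N=\lceil\frac12\mu(J)\log p\rceil$, and let $z_i$ be the $i/N$ quantile of $\mu/\mu(J)$. Define

$$b(z)=\prod_{i=1}^N\frac{R(z-z_i)}{R^2-z_iz},\qquad\Phi(z)=\frac{b(z)}{b(0)}.$$

The empirical distribution of the $z_i$ converges weakly to $\mu/\mu(J)$. Since $\Gamma(0,\cdot)$ is continuous on $J$, we get $|b(0)|=p^{-(1-\gamma)/2+o(1)}$. Since $\Gamma$ is lower semicontinuous on the compact set $J\times J$ and $h=0$ on $J$,

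$$\liminf_{N\to\infty}\ \min_{z\in J}\frac1N\sum_i\Gamma(z,z_i)\ge\frac1{\mu(J)}.$$

Thus $\|b\|_J\le p^{-1/2+o(1)}$. As $|b|\le1$ on the disc,

$$\|\Phi\|_J\le p^{-\gamma/2+o(1)},\qquad\max_{|z|\le R}|\Phi(z)|\le p^{(1-\gamma)/2+o(1)}.$$

By (4.2), $\mathbb E_\theta f-\theta=-\int_{q_0}^{e^\theta}\Phi(w)\,dw/w$. The squared bias is therefore at most $p^{-\gamma+o(1)}$.

The function in (4.2) and its derivative are at most $p^{(1-\gamma)/2+o(1)}$ in modulus on the disc. Parseval's identity on the circle of radius $R=\sqrt{q_1}$, together with $\binom{a+r-1}{a}\ge c/(a+1)$, gives

$$\mathbb E_\theta f^2\le C\sum_a(a+1)c_a^2q_1^a\le p^{1-\gamma+o(1)}.$$

**Step 4:** (Poisson). We have $\mathbb E_\theta f=e^{-\lambda}\sum_{a\le D}c_a\lambda^a$, where $\lambda=e^\theta$. By Lemma B.1(a), the bias is $O(\rho_1^{-D})$ for every $\rho_1\in(1,\rho)$. Its square is $O(\omega)$ when $\rho_1$ is close to $\rho$.

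The approximating polynomial is bounded on $J$. Lemma B.1(c) and Cauchy's estimates on the unit circle then give $|c_a|\le C^D$. Hence

$$\frac1p\,\mathbb E_\theta f^2\le\frac{C^DD!}{p}=p^{-\epsilon/(2\beta)+o(1)}=o(\omega).\qquad\square$$

*Proof of Proposition 5.4.* **Step 1:** (Bias and noise). Lemma A.4 implies $\mathbb E_\theta f^2\le Cp\omega$. Truncation at $p\sqrt\omega$ therefore changes the mean by at most $C\sqrt\omega$. Conditionally on $X$ and $Y$, the transformed matrix is $\Theta+Z$, where $Z=Z_0+Z_1$. Here $Z_0$ is deterministic with entries $O(\sqrt\omega)$. The entries of $Z_1$ are independent and centered, with variance at most $Cp\omega$ and magnitude at most $2p\sqrt\omega$.

By Assumption 3.2 and Chebyshev's inequality, the $k$th singular value $d_k$ of $\Theta$ is at least $c\sqrt{np}$ with probability tending to one. Let $U$ and $V$ hold the $k$ left and right singular vectors of $\Theta$. Computing expected squared Frobenius norms and using $n\ge p$ gives

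$$\zeta:=\max\{\|ZV\|_{\rm op},\|Z^\top U\|_{\rm op}\}=O_P(\sqrt{np\omega}).$$

By Lemma B.5 and the inequality $p\log(2n)/n\le\log(2p)$,

$$\|Z\|_{\rm op}=O_P\big(\sqrt{np\omega}+p\sqrt{\omega\log(2n)}\big)=O_P\big(\sqrt{np\,\omega\log p}\big)=o_P(\sqrt{np}).$$

**Step 2:** (Singular subspaces). Let $s_U=\|(I-UU^\top)\widehat U\|_{\rm op}$, and define $s_V$ likewise. Projecting the identity $(\Theta+Z)\widehat V=\widehat U\widehat D$ onto the orthogonal complement of $U$ gives

$$(d_k-\|Z\|_{\rm op})\,s_U\le\zeta+\|Z\|_{\rm op}\,s_V.$$

The same inequality holds with $s_U$ and $s_V$ exchanged. Hence $\max\{s_U,s_V\}=O_P(\sqrt\omega)$. The columns of $X$ lie in the span of $U$, so

$$\frac1n\|(I-\widehat U\widehat U^\top)X\|_F^2\le K^2s_U^2=O_P(\omega).$$

Finally, $\widehat\Theta-\Theta=\widehat U\widehat U^\top Z-(I-\widehat U\widehat U^\top)\Theta$ has rank at most $2k$. Its spectral norm is at most $\zeta+s_U(\|Z\|_{\rm op}+\|\Theta\|_{\rm op})=O_P(\sqrt{np\omega})$. All the bounds are uniform in $G$ and $H$. $\square$

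### A.4 Proof for Proposition 5.5

In each family, the negative log-likelihood of one entry has second derivative at least $c$ on $\mathcal R$. For the curved Gaussian, this derivative is $\theta^{-2}+\tau^2A_{ij}^2$. Let $Z$ be the matrix of scores at $\Theta$, and let $\Delta=\widetilde\Theta-\Theta$. Optimality of $\widetilde\Theta$ gives

$$\frac c2\|\Delta\|_F^2\le|\langle Z,\Delta\rangle|\le\sqrt{2k}\,\|Z\|_{\rm op}\|\Delta\|_F.$$

The scores are conditionally independent and centered, with bounded fourth moments. Lemma B.5 thus gives $\|\Delta\|_F^2=O_P(n)$. If $\Pi$ projects onto the column space of $\widetilde\Theta$, then $\|(I-\Pi)XY^\top\|_F\le\|\Delta\|_F$. The smallest singular value of $Y$ is at least $c\sqrt p$ with probability tending to one, so $\|(I-\Pi)X\|_F^2/n=O_P(1/p)$. $\square$

## B Auxiliary results

For a compact interval $J$ and $s>1$, let $E_s$ be the ellipse with foci at the endpoints of $J$ whose semi-axes sum to $s|J|/2$. The first lemma collects inequalities of Bernstein, Remez and Markov (Borwein and Erdélyi, 1995; Trefethen, 2013).

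**Lemma B.1.** *Let $D\ge1$.*

*(a) If $u$ is holomorphic and bounded by $M$ inside $E_{s'}$, and $1<s<s'$, then some polynomial $Q$ of degree at most $D$ satisfies $\|u-Q\|_J+\|u'-Q'\|_J\le CMs^{-D}$. Here $C$ depends only on $J,s,s'$.*

*(b) If $Q$ has degree at most $D$, and $T\subset J$ has $|T|\ge(1-\delta)|J|$ with $\delta\le1/2$, then $\|Q'\|_J\le CD^2e^{C\sqrt\delta D}\sup_T|Q|$. Here $C$ depends only on $J$.*

*(c) If $Q$ has degree at most $D$, then $|Q|\le s^D\|Q\|_J$ on and inside $E_s$.*

**Lemma B.2** (Two-constants theorem; Ransford, 1995). *Let $\Phi$ be holomorphic and bounded by $M$ on a domain with non-polar boundary. Suppose $\limsup|\Phi|\le\eta$ at every point of a boundary set whose harmonic measure from $z$ is $\alpha$. Then $|\Phi(z)|\le\eta^\alpha M^{1-\alpha}$.*

**Lemma B.3** (Turán–Nazarov inequality; Nazarov, 1994). *Let $u(s)=\sum_{i=1}^Nc_ie^{\mu_is}$, and let $T$ be a subset of an interval $J$ with $|T|>0$. For a universal constant $C$,*

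$$\|u\|_J\le e^{|J|\max_i|\Re\mu_i|}\big(C|J|/|T|\big)^{N-1}\sup_T|u|.$$

**Lemma B.4** (Vershynin, 2018, Section 8.3, with McDiarmid's inequality). *Consider $n$ i.i.d. observations and a class of events of VC dimension $v\ge1$. With probability at least $1-e^{-2ns^2}$, every empirical frequency is within $C\sqrt{v/n}+s$ of the corresponding probability, for a universal constant $C$.*

**Lemma B.5** (Bandeira and van Handel, 2016; Latała, 2005). *Let $Z$ be an $n\times p$ matrix with independent centered entries, where $n\ge p$. If the entries have variance at most $v$ and magnitude at most $M$, then $\mathbb E\|Z\|_{\rm op}\le C(\sqrt{nv}+M\sqrt{\log(2n)})$. If instead their fourth moments are at most $M^4$, then $\mathbb E\|Z\|_{\rm op}\le CM\sqrt n$. The constant $C$ is universal.*
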